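# How Much Information Can Separately Updated Memory Cells Retain About a Bernoulli Sequence?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sequence of $n$ symmetric Bernoulli trials is read once by $m$ memory cells of $w$ states each. The cells use time dependent, possibly random update rules, but share neither their states nor their random choices. We study the maximin mutual information between the final contents of all the cells and an individual input. For binary cells we show that it is $\Theta(m^2/n^2)$, uniformly for $1\le m\le n$, so that the interleaving strategy of Venkatesh and Franklin is optimal among such memories up to a constant factor. For fixed $w\ge3$ and $6\log_2n\le m\le n$ it is $\Theta(m/n)$, the order of the entropy bound. Exact asymptotics are found for *colliding* rules, in which the two input values never act as two different permutations of the states; for binary cells this excludes only the two parity gates. Over these rules, with $m=o(n)$, the maximin information in bits is asymptotic to $m^2/(2n^2\ln2)$ for $w=2$, and to $(m/n)\log_2(w-1)$ for fixed $w\ge3$ provided that $m/\log n\to\infty$.

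**Index Terms**—Bernoulli sequence, finite memory, mutual information, branching programs, group testing.

## I. A Problem in Distributed Storage

Venkatesh and Franklin [1], taking up a question of Komlós, asked how much one bit of memory can know about every one of $n$ past inputs. Their harmonic rule retains about $1/(2n^2\ln2)$ bits on each input. For $m$ bits they proposed dividing the inputs among the bits, which gives about $m^2/(2n^2\ln2)$. They also considered updating the bits independently, and left open how much more elaborate strategies could gain.

A large gain is available if the bits can act together. When $m\ge2\lceil\log_2n\rceil$, they can store a randomly chosen block of inputs along with its address, and so retain $\Omega(m/n)$ bits on each input. This requires a common random choice. We ask how far the strategies of [1] can be improved when, as in those strategies, each part of the memory works alone.

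Let $X=(X_1,\dots,X_n)$ be uniform on $\{-1,1\}^n$. A *cell* has $w$ states and a fixed initial state $M_1$. It evolves by
$$M_{k+1}=f_k(M_k,X_k),$$
where the *gates* $f_1,\dots,f_n$ are random functions, independent of one another and of $X$. Their distributions make up the cell's *rule*. We write $M=M_{n+1}$. A *bank* consists of $m$ cells, with mutually independent gates, all reading the same $X$. Its final state is $\mathbf M=(M^1,\dots,M^m)$. Put
$$J_{n,m}(w)=\max_{\text{banks}}\ \min_{1\le k\le n}I(\mathbf M;X_k).$$
The quantity $J_n$ of [1] is $J_{n,1}(2)$.

Call a gate *colliding* unless $f(\cdot,1)$ and $f(\cdot,-1)$ are two different permutations, and call a rule colliding if it uses only such gates. Fourteen of the sixteen Boolean gates are colliding, the exceptions being $f(s,x)=\pm sx$. The monotone symmetric rules of [1] use just two of the fourteen. Let $J^c_{n,m}(w)$ be the maximum over banks with colliding rules.

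We prove the following.¹ For arbitrary rules,
$$J_{n,m}(2)=\Theta\!\left(\frac{m^2}{n^2}\right)\qquad(1\le m\le n),$$
$$J_{n,m}(w)=\Theta\!\left(\frac mn\right)\qquad(w\ge3\text{ fixed},\ 6\log n\le m\le n).$$
For colliding rules and $m=o(n)$,
$$J^c_{n,m}(2)\sim\frac{m^2}{2n^2\ln2},$$
$$J^c_{n,m}(w)\sim\frac mn\log(w-1)\qquad(w\ge3\text{ fixed},\ m/\log n\to\infty).$$
The entropy bound is $(m/n)\log w$. The last formula therefore says that, in this range, each colliding cell loses the use of exactly one of its states.

The upper bound on mutual information in [1] covers one bit under monotone symmetric rules. Later work on a single memory has largely concerned the detection of a biased coin. Brody and Verbin [2] and Steinberger [3] treat a bounded number of states, and Braverman, Garg, and Zamir [4] a growing number. Those results do not address the joint contents of a bank. The difficulty there is that several cells may determine an input about which each alone knows nothing, as $X_1X_2$ and $X_2$ determine $X_1$.

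Several ingredients are borrowed. The connection between two-state programs and parities appears in Bogdanov, Dvir, Verbin, and Yehudayoff [5]. The use of a collision to remove a state comes from [2], [3], and our terminology is adapted from [6]. The constructions use the tribes function of Ben-Or and Linial [7], whose computation with three states is exploited in [2], [3], together with the random coding argument of group testing [8], [9].

¹ *On Notation.* Logarithms, information, and the binary entropy function $h$ are to base 2. We write $I_e=I\ln2$ for information in nats. For a set $B$ of epochs, $X_B$ denotes the inputs in $B$, and $X_{-k}$ denotes all inputs other than $X_k$. A *parity* is a product of inputs, up to sign.

## II. Information Bounds

### A. Side Information and Resets

The cells are conditionally independent given $X$. Hence, for any function $Z$ of $X$,
$$I(\mathbf M;X\mid Z)\le\sum_{j=1}^m I(M^j;X\mid Z).\tag{1}$$
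Each summand equals $H(M^j\mid Z)-H(M^j\mid X)$, and so cannot increase when $Z$ is refined. This allows the cells to be examined one at a time.

**Assertion 1:** Suppose that for each $j$ there is a list $Z^j$ of at most $d$ parities with $I(M^j;X\mid Z^j)\le\gamma$. If $md<n$, then
$$\min_kI(\mathbf M;X_k)\le\frac{m\gamma}{n-md}.$$

*Proof:* Let $Z$ be the union of the lists, and regard parities as linear forms over $\mathbb F_2$. Extend a basis of their span by coordinate forms. This gives a set $\Gamma$ of at least $n-md$ epochs such that $X_\Gamma$ is independent of $Z$. By (1),
$$\sum_{k\in\Gamma}I(\mathbf M;X_k)\le I(\mathbf M,Z;X_\Gamma)=I(\mathbf M;X_\Gamma\mid Z)\le I(\mathbf M;X\mid Z)\le m\gamma.\qquad\square$$

We next put the rule of a binary cell, with states $\pm1$, in a convenient form. Write $Ef_k(s,x)=\alpha_k(x)s+\beta_k(x)$, where $|\alpha_k|+|\beta_k|\le1$. Choose $\sigma_k(x)\in\{-1,1\}$ with $\alpha_k=\sigma_k|\alpha_k|$, and set
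$$r_k=1-|\alpha_k|,\qquad r_k^\pm=\tfrac12(r_k\pm\beta_k).$$
The following procedure has the same transition probabilities as the cell. On input $x$, *reset* the state to $s$ with probability $r_k^s(x)$, for $s=\pm1$. If no reset occurs, multiply the state by $\sigma_k(x)$.

When the argument is omitted, these functions are evaluated at $X_k$. Put $a_k^\pm=Er_k^\pm$ and $a_k=a_k^++a_k^-$. Then $0\le r_k^\pm\le2a_k^\pm$. Let $T$ be the epoch of the last reset, with $T=0$ if there is none, and define
$$A_k=P\{T\le k\mid X\}=\prod_{i>k}(1-r_i),\qquad G_k=EA_k=\prod_{i>k}(1-a_i),$$
$$\chi_k=\prod_{i>k}\sigma_i,\qquad p_s=P\{M=s\mid X\}.$$
Each $\sigma_i(x)$ is $\pm1$ or $\pm x$, so $\chi_k$ is a parity. For $k\ge1$,
$$P\{M=s,\ T=k\mid X\}=A_k\,r_k^{s\chi_k}.\tag{2}$$

### B. Binary Cells with Arbitrary Rules

*Example—Interleaved Harmonic Updates [1]:* Divide the inputs among the cells, giving each at most $\lceil n/m\rceil$. A cell copies its $i$th assigned input with probability $1/i$, and otherwise keeps its state. It finishes with a uniformly chosen one of its inputs. The rule is colliding, so
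$$J^c_{n,m}(2)\ge1-h\!\left(\frac12+\frac1{2\lceil n/m\rceil}\right)\ge\frac1{2\lceil n/m\rceil^2\ln2}.\tag{3}$$

For the converse, we show that a short list of parities accounts for almost everything a binary cell knows.

**Assertion 2:** For every binary cell and every integer $d\ge1$, there is a list $Z$ of at most $3d$ parities with
$$I(M;X\mid Z)\le1000/d.$$

*Proof:* Give $t\in\{0,\dots,n\}$ the *level* $\lceil d\sqrt{G_t}\rceil$, which is nondecreasing in $t$. Mark an epoch $k\ge1$ if its level exceeds that of $k-1$. At most $d$ epochs are marked. The others form at most $d+1$ maximal intervals. For such an interval $B=[u,v]$, the epochs $u-1,\dots,v$ have a common level $i$, and distinct intervals have distinct levels.

Let $Z$ consist of the marked inputs and the products $\prod_{k\in B}\sigma_k$, one for each interval. Given $Z$, the vectors $X_B$ are independent, and each is uniform subject to at most one parity constraint. Therefore
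$$I_e(M;X\mid Z)\le\sum_BI_B,\qquad I_B=I_e(M;X_B\mid Z,X_{B^c}).$$

Fix $Z$ and $X_{B^c}$, and let $E_B$ denote the remaining expectation. According as the last reset comes after, before, or within $B$, we have
$$p_s=b_s+A_v(R\pi_s+c_s).\tag{4}$$
Here $b_s=P\{M=s,T>v\mid X\}$, $\pi_s=P\{M_u\chi_{u-1}=s\mid X\}$, and
$$R=\prod_{k\in B}(1-r_k),\qquad c_s=\sum_{k\in B}r_k^{s\chi_k}\prod_{k<t\le v}(1-r_t).$$
Only $R$ and $c_s$ vary with $X_B$, and $c_++c_-=1-R$.

With probability $1-A_v$ the output is drawn without reference to $X_B$. Thus $I_B\le EA_v\le i^2/d^2$, and the intervals of level at most 8 contribute at most $204/d^2$ in all.

Now let $i\ge9$. Since $\prod_{k\in B}(1-a_k)=G_{u-1}/G_v\ge(1-1/i)^2$,
$$1-R\le2\sum_{k\in B}a_k\le\frac4{i-1}\le\eta_B,\qquad\text{where }\eta_B=\frac9{2i}\le\frac12.$$
The quantity $r_k^{s\chi_k}$ is a nonnegative function of the two parities $X_k$ and $\chi_k$. Each value it takes has conditional probability at least $1/4$, so it is at most four times its conditional mean. The products occurring in $R$ and $c_s$ lie in $[1/2,1]$. It follows that $p_s\le8E_Bp_s$.

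Bounding relative entropy by the chi-square divergence, with $0/0=0$, gives
$$I_B\le E\sum_s\frac{\operatorname{Var}_Bp_s}{E_Bp_s}\le8E\sum_s\frac{(p_s-b_s-A_v\pi_s)^2}{p_s}.$$
By (4), the last numerator is
$$A_v^2\bigl(c_s-(1-R)\pi_s\bigr)^2\le A_v^2\eta_Bc_s+A_v^2\eta_B^2\pi_s^2.$$
Also $p_s\ge A_v\pi_s/2$. Hence
$$I_B\le8E\left[A_v\eta_B\sum_s\frac{A_vc_s}{p_s}+2A_v\eta_B^2\right].$$
For each $s$, the ratios $A_vc_s/p_s=P\{T\in B\mid M=s,X\}$ sum over $B$ to at most one. The intervals of level at least 9 therefore contribute at most
$$16E\max_BA_v\eta_B+16\sum_BG_v\eta_B^2.\tag{5}$$

Each $G_v\eta_B^2$ is at most $81/(4d^2)$, so the second term is at most $324/d$. For the first term, note that $T\le v$ implies $d\sqrt{G_T}\le i$. Consequently, for every interval,
$$\frac{A_v}{i}\le\frac1dE\bigl(G_T^{-1/2}\mid X\bigr).$$
As $G$ is the distribution function of $T$, we have $EG_T^{-1/2}\le\int_0^1t^{-1/2}dt=2$. The first term of (5) is thus at most $144/d$. The total is at most $672/d$ nats, which is less than $1000/d$ bits. □

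**Theorem 1:** For all $1\le m\le n$,
$$\frac{m^2}{6n^2}\le J_{n,m}(2)\le24000\,\frac{m^2}{n^2}.$$

*Proof:* The lower bound follows from (3). If $n\ge6m$, take $d=\lfloor n/(6m)\rfloor\ge n/(12m)$ in Assertion 2. Assertion 1 then gives $J_{n,m}(2)\le2000m/(dn)$, as required. If $n<6m$, the entropy bound $\sum_kI(\mathbf M;X_k)\le H(\mathbf M)\le m$ suffices. □

### C. Binary Cells with Colliding Rules

Without parity gates we can afford to disclose every input except the one in question. The next assertion says that, apart from a few exceptions, the square roots of the resulting amounts of information obey a fixed budget.

**Assertion 3:** Consider a colliding binary cell with $p_+,p_->0$ on every input sequence, and an integer $K\ge100$. Outside a set of at most $2K^2$ exceptional epochs, there are numbers $u_k,e_k\ge0$ such that
$$I_e(M;X_k\mid X_{-k})\le\tfrac12u_k^2+e_k,$$
$$\sum_ku_k\le1+O(1/K),\qquad\sum_ke_k=O(Ke^{-K/8}).$$
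The implied constants are absolute.

*Proof:* Each colliding gate, and hence each mixture of them, satisfies $|\alpha_k(1)-\alpha_k(-1)|\le1$. If these two numbers have opposite signs, it follows that $a_k\ge1/2$. By relabeling the states at successive epochs, we may therefore assume that $\sigma_k\equiv1$ whenever $a_k<1/2$.

Put
$$\pi_s^k=P\{M_k=s\mid X\},\qquad y_k=a_k^+\pi_-^k+a_k^-\pi_+^k.$$
If $\sigma_k\equiv1$, then $\pi_+^{k+1}=\pi_+^k+r_k^+\pi_-^k-r_k^-\pi_+^k$. Reversing $X_k$ then changes $p_+$ by at most $2A_ky_k\le2A_ka_k$. The latter bound also holds, trivially, when $a_k\ge1/2$. The information between a fair bit and an observation is at most the total variation distance between the two conditional laws. Thus, at every epoch,
$$I_e(M;X_k\mid X_{-k}=x)\le2a_kA_k(x).\tag{6}$$

*Exceptional epochs.* For $g=0,1,\dots$, let *segment* $g$ be the interval of epochs $k$ with
$$g/4\le\sum_{i>k}a_i<(g+1)/4.$$
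In segments $g\ge K$, take $u_k=0$ and $e_k=2a_kG_k=2(G_k-G_{k-1})$, as (6) permits. These $e_k$ sum to at most $2e^{-K/4}$.

In each segment $g<K$, and for each sign $s$, select the $K$ epochs with the largest $a_i^s$, or all the epochs if there are fewer than $K$. The selected epochs are the exceptional ones. Call the remaining epochs of these segments *ordinary*.

The $a_i$ of a segment, omitting that of its first epoch, sum to less than $1/4$. This has three consequences:

1. The parity $\chi_i$ is the same for all $i$ in a segment.
2. The $A_i$ in a segment are within a factor of two of one another.
3. An ordinary epoch has $a_k^\pm\le1/(4K)$, and the sum of $a_k$ over all ordinary epochs is at most $K$.

For the third, note that $k$ and the $K$ epochs selected for $s$ include at least $K$ epochs other than the first, each with $a_i^s\ge a_k^s$.

*Information at an ordinary epoch.* Fix an ordinary $k$. Let $F$ be the event that, for each $s$, at least $K/4$ of the epochs selected for $s$ in its segment have $r_i^s\ge a_i^s$. This event depends only on $X_{-k}$. Each of the inequalities has probability at least $1/2$, so Hoeffding's inequality gives $P(F^c)\le2e^{-K/8}$.

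On $F$, equation (2) and the first two consequences give $p_{s\chi_k}\ge KA_ka_k^s/8$. We also have
$$p_{s\chi_k}\ge A_k(1-r_k)\pi_s^k\ge A_k\pi_s^k/2.$$
Together these imply $2A_ky_k\le17p_{s\chi_k}/K$ for both signs $s$. Hence, on $F$, reversing $X_k$ changes $V=p_+p_-$ by a factor $1+O(1/K)$.

The second derivative of binary entropy in nats is $-1/(p(1-p))$. Using Taylor's theorem on $F$, and (6) on its complement, we may take
$$u_k^2=\bigl(1+O(1/K)\bigr)E\left[\mathbf 1_F\frac{A_k^2y_k^2}{V}\right],\qquad e_k=4a_ke^{-K/8}.\tag{7}$$
The bound on $\sum e_k$ follows.

*The budget.* For $0\le t\le n$, define
$$Q_t=E\left[\frac{A_t^2\,\pi_+^{t+1}\pi_-^{t+1}}{V}\right].$$
We have $\pi_+^{t+1}\pi_-^{t+1}\ge(1-r_t)^2\pi_+^t\pi_-^t$ and $A_{t-1}=A_t(1-r_t)$. The integrand is therefore nondecreasing in $t$. It equals one at $t=n$, and so always lies in $[0,1]$.

At an ordinary epoch $k$, the product $\pi_+^{k+1}\pi_-^{k+1}$ exceeds $(1-r_k)^2\pi_+^k\pi_-^k$ by at least $(1-r_k)(r_k^+\pi_-^k+r_k^-\pi_+^k)$. Averaging over $X_k$ on $F$ yields
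$$E\bigl[\mathbf 1_FA_k^2y_k/V\bigr]\le\kappa\,(Q_k-Q_{k-1}),\qquad\kappa=1+O(1/K).\tag{8}$$
Since the integrand of $Q_{k-1}$ is at most one,
$$E\bigl[\mathbf 1_FA_k^2\pi_+^k\pi_-^k/V\bigr]\ge Q_{k-1}-2e^{-K/8}.\tag{9}$$
Finally, direct expansion gives the identity
$$y_k^2=a_ky_k-a_k^2\pi_+^k\pi_-^k-a_k^+a_k^-(\pi_+^k-\pi_-^k)^2.\tag{10}$$

Put $\Delta_k=\sqrt{Q_k}-\sqrt{Q_{k-1}}$. By (8)–(10),
$$\begin{aligned}E\bigl[\mathbf 1_FA_k^2y_k^2/V\bigr]&\le\kappa a_k\bigl(2\Delta_k\sqrt{Q_{k-1}}+\Delta_k^2\bigr)-a_k^2Q_{k-1}+2a_k^2e^{-K/8}\\&\le(\kappa^2+\kappa a_k)\Delta_k^2+2a_k^2e^{-K/8},\end{aligned}$$
where the second line comes from completing the square. Thus (7) gives
$$u_k\le\bigl(1+O(1/K)\bigr)\Delta_k+O(a_ke^{-K/16}).$$
Summing over ordinary epochs, and using $\sum\Delta_k\le1$, completes the proof. □

**Theorem 2:** As $m/n\to0$,
$$J^c_{n,m}(2)=\frac{m^2}{2n^2\ln2}\left[1+O\!\left((m/n)^{1/3}\right)\right].$$

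*Proof:* The lower bound is (3). For the upper bound we may assume, by continuity, that every cell has $p_\pm>0$: replace its last gate, with small probability, by a uniformly random constant gate.

Apply Assertion 3 to each cell $j$, with $K=\lceil(n/m)^{1/3}\rceil$, obtaining numbers $u_k^j$ and $e_k^j$. Discard the epochs that are exceptional for some cell, and those with $\sum_je_k^j>K^{-7}$. The number discarded is at most
$$2mK^2+O(mK^8e^{-K/8})=O(n/K).$$
Some remaining epoch $k$ therefore has $\sum_ju_k^j\le(1+O(1/K))\,m/n$. By (1) with $Z=X_{-k}$,
$$I_e(\mathbf M;X_k)\le I_e(\mathbf M;X_k\mid X_{-k})\le\frac12\Bigl(\sum_ju_k^j\Bigr)^2+K^{-7}\le\bigl(1+O(1/K)\bigr)\frac{m^2}{2n^2}.\qquad\square$$

### D. Cells with Three or More States

A third state lets a cell recognize a rare pattern. All cells see the same occurrences of the pattern, so the input itself can supply the common random choice that the bank lacks.

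Group the inputs into successive *blocks* of length $\ell$, and fix a pattern $z\in\{-1,1\}^\ell$. A block equal to $z$ is a *hit*. A *watcher* is a cell assigned to watch certain blocks, each carrying a label in $\{1,\dots,w-2\}$. Its states are $0$, $*$, and the labels. It starts in state $0$, and its only moves are these:

1. Before the last epoch of a watched block, an input that disagrees with $z$ sends $0$ to $*$.
2. At the last epoch of a watched block, $*$ returns to $0$, and an input that agrees with $z$ sends $0$ to the block's label.

The watcher finishes with the label of the first hit it watches, or with $0$ if there is none. Its rule is deterministic. It is also colliding, since a disagreement in a watched block always merges $0$ and $*$.

We shall use one consequence of Fano's inequality. Suppose that, on an event of probability $q$ determined by $\mathbf M$, the input $X_k$ can be guessed from $\mathbf M$ with conditional error probability at most $\theta\le1/2$. Then
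$$I(\mathbf M;X_k)\ge q\,(1-h(\theta)).\tag{11}$$

**Assertion 4:** Let $0<\lambda\le1/6$. Given any $N$ of the inputs, at most $11\lambda N+3\log(1/\lambda)$ deterministic colliding three-state cells suffice to retain $\lambda$ bits on each of them.

*Proof:* Ignore all other inputs, and let $\ell=\lfloor\log(1/(e\lambda))\rfloor$. Form blocks of length $\ell$, and copy each of the fewer than $\ell$ leftover inputs into a cell of its own. Divide the blocks into groups of $2^\ell$, the last group possibly smaller. Give the blocks of a group distinct $\ell$-bit addresses.

Each group receives $2\ell$ watchers. Watcher $(i,b)$ watches the blocks whose $i$th address digit is $b$. The group has exactly one hit if and only if exactly one watcher of each pair $(i,0),(i,1)$ reports a hit, and the reports then spell its address. A given block is the only hit in its group with probability at least
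$$2^{-\ell}(1-2^{-\ell})^{2^\ell-1}\ge2^{-\ell}/e\ge\lambda.$$
On this event its contents are known, so (11) applies with $\theta=0$. The number of cells is at most $2N2^{-\ell}+3\ell$, and $2^{-\ell}<2e\lambda$. □

**Theorem 3:** For $w\ge3$, $n\ge2$, and $6\log n\le m\le n$,
$$\frac m{22n}\le J^c_{n,m}(w)\le J_{n,m}(w)\le\frac mn\log w.$$

*Proof:* The last inequality is the entropy bound. The hypotheses force $m\ge22$. Assertion 4 with $\lambda=m/(22n)$ therefore uses at most $m/2+3\log n\le m$ cells. □

We now determine the constant for colliding rules, beginning with the converse.

**Assertion 5:** For every $w\ge2$ and $\varepsilon>0$ there is a $d$, independent of $n$, with the following property. Every colliding $w$-state cell has a set $L$ of at most $d$ epochs for which
$$I(M;X\mid X_L)\le\log(w-1)+\varepsilon.$$

*Proof:* Fix a large integer $K$. For a realization $\mathbf f$ of the gates, consider the epochs at which at least one of $f_k(\cdot,\pm1)$ fails to be injective. Let $C(\mathbf f)$ consist of the last $K$ of them, or of all of them if there are fewer. At an epoch where both maps are injective, they are the same permutation.

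We define a state $S$, depending only on $\mathbf f$ and $X_{C(\mathbf f)}$, which the cell is unlikely to occupy at the end. If $|C(\mathbf f)|<K$, then $M$ itself is determined by these data, and we let $S$ be a different state. Otherwise these data determine the map from the state just before the first epoch of $C(\mathbf f)$ to the final state. With probability at least $1-2^{-K}$ this map is not surjective. Let $S$ be a state outside its range when there is one, and a fixed state when there is not. In all cases, $P\{M=S\}\le2^{-K}$.

Let
$$L=\{k:P\{k\in C(\mathbf f)\}\ge K^{-3}\},$$
so that $|L|\le K^4$. Put $q_s=P\{S=s\mid X\}$, and let $\mathbf f'$ be an independent copy of $\mathbf f$. For fixed $\mathbf f$, $\mathbf f'$, and $X_L$, the two corresponding states $S$ are independent unless $C(\mathbf f)$ and $C(\mathbf f')$ meet outside $L$. Such a meeting has probability at most $K\cdot K^{-3}$. Therefore $\operatorname{Var}(q_s\mid X_L)\le K^{-2}$.

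Given $X$, couple $S$ optimally with a state $S'$ whose law is $\bigl(E(q_s\mid X_L)\bigr)_s$. Then $P\{S\ne S'\}\le w/K$, and $S'$ is independent of $X$ given $X_L$. Hence
$$I(M;X\mid X_L)\le I(M;X\mid X_L,S')\le H(M\mid S')\le\log(w-1)+h\bigl(P\{M=S'\}\bigr).$$
Since $P\{M=S'\}\le2^{-K}+w/K$, the last term is at most $\varepsilon$ for large $K$. □

To attain this bound, we have many watchers locate many hits at once. For $w=3$ the next assertion is classical group testing [8], [9]. For larger $w$ we run several rounds of testing, each using the watchers that earlier rounds have left in state $0$.

**Assertion 6:** Fix $w\ge3$ and $0<\varepsilon\le1/4$. There is an integer $D$ such that, for all large $\ell$, some bank of $D\ell$ watchers reads $B=O(2^\ell)$ blocks, where
$$B\ge(1-2\varepsilon)D2^\ell\log(w-1),$$
and allows the blocks to be classified as hits or non-hits with at most $\varepsilon^2D$ errors in expectation.

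*Proof:* For $s=1,\dots,w-2$, put
$$\theta_s=\frac1{w-s},\qquad\gamma_s=\prod_{t<s}(1-\theta_t),\qquad D_s=(1-\varepsilon)D\gamma_sh(\theta_s).$$
The chain rule for a uniform variable on $w-1$ values gives $\sum_s\gamma_sh(\theta_s)=\log(w-1)$.

Arrange the blocks in successive *stages*, with $\lfloor D_s2^\ell\rfloor$ blocks of label $s$ in stage $s$. The total $B$ then has the required size. Let each cell watch each block of stage $s$ independently with probability $1-\rho_s$, where $\rho_s^{D_s}=1-\theta_s$. We bound the error averaged over this assignment, after which a suitable assignment can be fixed.

Call a cell *free* at stage $s$ if it has watched no hit in an earlier stage. The final states show which cells were free, and which of those watched a hit in stage $s$. The decoder declares as hits a smallest set of stage-$s$ blocks consistent with these responses. If stage $s$ has $d_s$ hits, the decoder makes at most $2d_s$ errors there.

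Call the counts *typical* if $|d_s-D_s|\le D^{2/3}$ for all $s$. By Chebyshev's inequality they are atypical with probability $O(D^{-1/3})$. By the Cauchy–Schwarz inequality, atypical counts contribute $O(D^{5/6})$ expected errors, uniformly in $\ell$. Choose $D$ so large that this contribution is at most $\varepsilon^2D/2$, and that all typical counts are positive and satisfy
$$\frac{D}{d_s}\,h(\rho_s^{d_s})\prod_{t<s}\rho_t^{d_t}\ge1+\varepsilon.\tag{12}$$
This is possible because the left side tends to $1/(1-\varepsilon)$ as $D\to\infty$.

With $D$ fixed, there are finitely many typical count vectors. It remains to show that for each of them the probability of any error tends to zero as $\ell\to\infty$. Fix the hits and a stage $s$, and abbreviate $d=d_s$, $\rho=\rho_s$, and $\gamma=\prod_{t<s}\rho_t^{d_t}$.

We first note that
$$\rho^{d-i}h(\rho^i)\ge\frac id\,h(\rho^d)\qquad(1\le i\le d).\tag{13}$$
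Indeed, let $Y$ be the disjunction of independent bits $U_1,\dots,U_d$, each zero with probability $\rho$. Then
$$h(\rho^d)=\sum_jI(Y;U_j\mid U_1,\dots,U_{j-1}).$$
By independence and symmetry, the $j$th term equals $I(Y,U_1,\dots,U_{j-1};U_d)$, which is nondecreasing in $j$. The left side of (13) is the sum of the last $i$ terms.

An incorrect set chosen by the decoder omits some $i\ge1$ hits and adds at most $i$ non-hits. Condition on which cells watch the hits. For a given omitted set, consider the free cells that watch none of the $d-i$ retained hits. By the law of large numbers, with probability tending to one, they number $D\ell(\gamma\rho^{d-i}+o(1))$, and a fraction $\rho^i+o(1)$ of them watch no omitted hit. This holds simultaneously for the fewer than $2^d$ omitted sets.

The added blocks must reproduce the responses of all these cells. Each cell avoids the added blocks independently, with a common probability $x$. Since $x^a(1-x)^b\le2^{-(a+b)h(a/(a+b))}$, a given added set succeeds with probability at most
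$$2^{-D\ell(\gamma\rho^{d-i}h(\rho^i)-o(1))}\le2^{-i\ell(1+\varepsilon-o(1))},$$
by (12) and (13). There are at most $(B+1)^i=O(2^{i\ell})$ added sets, and the union bound completes the proof. □

**Theorem 4:** Fix $w\ge3$. If $m/n\to0$ and $m/\log n\to\infty$, then
$$J^c_{n,m}(w)\sim\frac mn\log(w-1),$$
and deterministic rules attain this asymptotic value.

*Proof:* The upper bound follows from Assertions 1 and 5.

For the lower bound, fix $0<\varepsilon\le1/4$, take $D$ from Assertion 6, and put
$$\mu=\frac1{(1-2\varepsilon)\log(w-1)},\qquad\lambda=\frac{1-\varepsilon}{\mu+22\varepsilon}\cdot\frac mn.$$
Choose $\ell$ with $1/\varepsilon\le\lambda2^\ell<2/\varepsilon$, and let $c=\lfloor\lambda2^\ell\rfloor$. Then $\ell\to\infty$, $\ell=O(\log n)$, and $(1-\varepsilon)\lambda\le c2^{-\ell}\le\lambda$.

Cut the input into stretches of $B$ blocks, leaving fewer than $B\ell$ inputs over. On each stretch run $c$ copies of the bank of Assertion 6, with $c$ distinct patterns. This uses at most $ncD/B\le\mu\lambda n$ cells.

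By symmetry, the probability that a given block is misclassified is the same for every pattern. Call the block *bad* if this probability exceeds $\varepsilon2^{-\ell}$. Each stretch has at most $\varepsilon D2^\ell\le2\varepsilon B$ bad blocks.

Consider a block that is not bad. Whenever some copy declares it a hit, guess that it equals that copy's pattern, choosing arbitrarily among several such copies. The block equals one of the patterns with probability $c2^{-\ell}$, and some copy misclassifies it with probability at most $\varepsilon c2^{-\ell}$. A guess is thus made with probability at least $(1-\varepsilon)c2^{-\ell}$, and its conditional error probability is at most $2\varepsilon$. By (11), each input of the block satisfies
$$I(\mathbf M;X_k)\ge(1-\varepsilon)^2\bigl(1-h(2\varepsilon)\bigr)\lambda.\tag{14}$$

At most $2\varepsilon n+B\ell$ inputs remain. Since $\lambda B=O(1)$, Assertion 4 retains $\lambda$ bits on each of them with $22\varepsilon\lambda n+O(\log n)$ further cells. Now (14) holds for every $k$. The number of cells is at most $(1-\varepsilon)m+O(\log n)$, which is eventually at most $m$. Letting $\varepsilon\to0$ proves the theorem. □

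## III. Related Issues

Theorems 1 and 3 show how little interaction is needed to improve substantially on [1]. Suppose that $n^{-1/2}$ bits are to be retained on every input. With separately updated bits, the number required is of order $n^{3/4}$, whatever their rules. If the bits are merely wired together in pairs, order $n^{1/2}$ suffices, and no memory can do with a smaller order. In the range of Theorem 4, pairs already achieve a fraction $(\log3)/2\approx0.79$ of the entropy bound.

We have not determined whether non-colliding gates change the constants in Theorems 2 and 4. For binary cells, Theorem 1 limits any gain to a bounded factor. The proof of Theorem 2 does not extend, because a single parity cell determines $X_k$ once $X_{-k}$ is disclosed. For $w\ge3$ and arbitrary rules, our bounds leave the constant between $\log(w-1)$ and $\log w$. A natural first step would be to decide whether a bank whose gates only permute the states can retain $\Omega(m/n)$ bits on every input when $w$ is fixed and $m=o(n)$.
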